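# On Competency Isomorphisms: Partial Coordinators, One Random Bit, and the First Recursively Inaccessible Ordinal

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain, Montagna, Simi and Sorbi proved that all total deterministic coordinators have the same competence up to a homeomorphism of Cantor space. This paper determines what remains of their theorem when totality is dropped. Non-isomorphism of the competencies of two partial computable coordinators is shown to be many-one complete for the sets semirecursive in the hyperjump functional $E_1$. These are the sets of numbers that are $\Sigma_1$ over $L_\iota$, where $\iota$ is the first recursively inaccessible ordinal.

The upper bound comes from a complete system of invariants, built in $\iota$ stages. No smaller number of these stages suffices.

The lower bound also holds for total computable coordinators that use at most one random bit, when competence means the probability of success against each total opponent. In both settings there are two coordinators with isomorphic competencies for which no isomorphism is recursive in $E_1$.

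## 1 Introduction

In the model of Montagna and Osherson [11], two *players*, or *coordinators*, each announce one bit per round, having seen the other's earlier bits. They coordinate if play goes on forever and their bits differ only finitely often. The *competence* $\mathrm{TSCOPE}(P)$ of a player $P$ is the set of total players with which it coordinates.

Case, Jain, Montagna, Simi and Sorbi [3, Theorem 27] showed that total players all have the same competence up to isomorphism. For total $P$ and $Q$, some homeomorphism of the space of total players carries $\mathrm{TSCOPE}(P)$ onto $\mathrm{TSCOPE}(Q)$. It can be taken computable if $P$ and $Q$ are. The same paper also studies partial computable players and players with a bounded number of random bits. The need for randomness in coordination has been taken up since, for instance in [14], but we know of no later work on the isomorphism theorem.

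We ask how far that theorem extends to these other players. It cannot extend literally, since the nowhere defined player has empty competence. One might still hope for a manageable classification. The usual benchmark for a hard isomorphism problem is $\Sigma^1_1$-completeness. This is the complexity of homeomorphism for computable compact metric spaces ([13, Theorem 20.2]; see also [2]) and of bisimilarity for countable transition systems [15]. Competencies need not be compact, and counting quantifiers gives only a $\Sigma^1_2$ upper bound for them.

The answer lies strictly between these levels. Our main result (Corollary 19) is that

$$\{(i,j):\text{the partial computable players }M_i,M_j\text{ have non-isomorphic competencies}\}$$

is many-one complete for the sets semirecursive in $E_1$. It is thus as hard as the halting problem for programs that may apply the hyperjump to any set they have computed, with recursive calls allowed. In particular it is neither $\Sigma^1_1$ nor $\Pi^1_1$, and it is strictly harder than every finite iterate of the hyperjump.

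Section 3 proves the upper bound (Theorem 7). Section 4 develops a way to build competencies from directed graphs. Section 5 uses it to prove the lower bound (Theorem 15), with partial players that only ever play 0 and have decidable domains.

The lower bound holds in two further settings. One is homeomorphism of the competencies as spaces in their own right. The other is isomorphism of the success probability functions of *total* computable coordinators with at most one random bit. For these two variants we do not prove a matching upper bound. Corollary 20 shows that, for partial players and for one random bit, isomorphisms can exist and yet all lie outside $L_\iota$.

Several techniques are borrowed. The back-and-forth argument of Section 3 refines Vaught's isomorphism criterion for countable Boolean algebras (see [10]). The extension argument in Proposition 12 follows Knaster and Reichbach [9]. The rules of Lemma 13 are topological counterparts of bisimulation with divergence [6]. The ladder of Lemma 14 is of a kind familiar from modal logic (compare [4]), and the conditional gadget is in the spirit of defender's forcing [8]. The final use of the recursion theorem follows Myhill [12].

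## 2 Mathematical preliminaries

We write $2^{\mathbb N}$ for the space of infinite binary sequences, $Y\upharpoonright n$ for the first $n$ terms of $Y$, and $[\sigma]$ for the set of sequences extending the string $\sigma$.

A *player* is a partial map from $\{0,1\}^*$ to $\{0,1\}$. Players $F,G$ generate sequences by
$$R_{F,G}(n)=F(R_{G,F}\upharpoonright n),\qquad R_{G,F}(n)=G(R_{F,G}\upharpoonright n).$$
They *coordinate* if both sequences are infinite and agree almost everywhere. The total players, with the product topology, form a Cantor space $\mathcal P$. For any player $P$, let $\mathrm{TSCOPE}(P)$ be the set of $F\in\mathcal P$ that coordinate with $P$. Fix a standard numbering $(M_i)$ of the partial computable players.

A *probabilistic player* $PM$ may also toss fair coins and consult its own earlier outputs. Its *competence function* sends $F\in\mathcal P$ to the probability that $PM$ coordinates with $F$.

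**Definition 1** Players $P,Q$ have *isomorphic competencies* if some homeomorphism of $\mathcal P$ onto itself maps $\mathrm{TSCOPE}(P)$ onto $\mathrm{TSCOPE}(Q)$. Two probabilistic players have isomorphic competencies if some such homeomorphism turns one competence function into the other. Let $\mathrm{ISO}$ be the set of (codes of) pairs $(i,j)$ such that $M_i$ and $M_j$ have isomorphic competencies.

Identify finite sequences of numbers with their codes. For total $f:\mathbb N\to\mathbb N$, put
$$E_1(f)=\begin{cases}0&\text{if }(\exists\gamma\in\mathbb N^{\mathbb N})(\forall m)\,[f(\gamma\upharpoonright m)=0],\\ 1&\text{otherwise.}\end{cases}$$
Recursion in $E_1$ is meant in Kleene's sense. A set is *semirecursive in $E_1$* if it is the domain of a function partial recursive in $E_1$. The *hyperjump* of $A\subseteq\mathbb N$ is the complete $\Pi^1_1(A)$ set. Let $\iota$ be the least admissible ordinal that is a limit of admissible ordinals.

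We use $\Sigma_1$ recursion and $\Sigma_1$ boundedness in admissible sets [1], together with the following classical results (see [5] and [7, Chapters VI and VIII]).

**Fact 2**

*(a) A subset of $\mathbb N$ is semirecursive in $E_1$ iff it is $\Sigma_1$ over $L_\iota$. It is recursive in $E_1$ iff it belongs to $L_\iota$.*

*(b) The subsets of $\mathbb N$ in $L_\iota$ are closed under the hyperjump, and this operation is $\Sigma_1$ over $L_\iota$.*

*(c) (Gandy selection.) If $R(n,k)$ is semirecursive in $E_1$, there is $\psi$ partial recursive in $E_1$ such that $\psi(n)$ is defined iff $(\exists k)R(n,k)$, and then $R(n,\psi(n))$.*

*(d) Some set is semirecursive in $E_1$ while its complement is not.*

**Lemma 3** *Let $(N_\alpha)_{\alpha<\iota}$ be a nonincreasing sequence of nonempty subsets of $\mathbb N$, with $\alpha\mapsto N_\alpha$ a $\Sigma_1$ function over $L_\iota$. Then $\bigcap_{\alpha<\iota} N_\alpha\ne\emptyset$.*

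**Proof.** Otherwise the map sending $n$ to the least $\alpha$ with $n\notin N_\alpha$ is total and $\Sigma_1$. It is then bounded by some $\alpha<\iota$, and $N_\alpha=\emptyset$. ∎

**Definition 4** A *marked space* is a compact metrizable zero-dimensional space with a distinguished subset, whose points are called *marked*. An *isomorphism*, written $\cong$, is a homeomorphism preserving marks in both directions. Clopen subsets inherit marks, and $\oplus$ denotes disjoint sum.

Let $\widehat X=X\times2^{\mathbb N}$, with $(x,\xi)$ marked iff $x$ is, and let $\pi:\widehat X\to X$ be the projection. Write $X\approx Y$ if $\widehat X\cong\widehat Y$. Write $X\preceq Y$ if $\widehat X$ is isomorphic to a clopen subset of $\widehat Y$.

For a player $P$, let $C(P)$ consist of the $Y\in2^{\mathbb N}$ such that $P(Y\upharpoonright n)$ is defined for every $n$ and equals $Y(n)$ for almost every $n$.

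**Lemma 5** *$(\mathcal P,\mathrm{TSCOPE}(P))\cong(2^{\mathbb N}\times2^{\mathbb N},\,C(P)\times2^{\mathbb N})$. Hence $P$ and $Q$ have isomorphic competencies iff $(2^{\mathbb N},C(P))\approx(2^{\mathbb N},C(Q))$.*

**Proof.** Extend $P$ to a total player $P^*$ by giving it value 0 wherever it was undefined. Send $F$ to $(Y,\xi)$, where $Y=R_{F,P^*}$ and $\xi$ lists, in length-lexicographic order, the values of $F$ at the strings that are not prefixes of $R_{P^*,F}$.

The sequence $Y$ determines $R_{P^*,F}$ and lists the values of $F$ at its prefixes. So the map is a continuous bijection, hence a homeomorphism. The plays against $P$ and $P^*$ agree for as long as $P$ is defined. Thus $F$ coordinates with $P$ iff $Y\in C(P)$. ∎

Each member of $C(P)$ is generated from one of its prefixes by the rule $Y(n)=P(Y\upharpoonright n)$. If $P$ is partial computable, then $C(P)$ is therefore a countable set of computable sequences. It has an arithmetical listing, uniformly in an index for $P$.

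## 3 Complete invariants for the competencies of partial computable players

N.B. In this section $i,j$ are fixed. The marked space $K$ is $(2^{\mathbb N},C(M_i))\oplus(2^{\mathbb N},C(M_j))$, and $C$ is its set of marked points. The letters $U,V,W$, with or without decorations, range over clopen subsets of $K$.

**Definition 6** We define relations $\le_\alpha$ and families $\mathcal T_\alpha$ of *tests* by recursion on $\alpha\le\iota$. Put $U\le_\alpha V$ if every member of $\{K\}\cup\bigcup_{\beta<\alpha}\mathcal T_\beta$ that meets $U$ also meets $V$. Let
$$O_\alpha(W)=\bigcup\{U:U\le_\alpha W\},$$
$$Z_\alpha(x)=\{y\in K:(\forall W)[x\in O_\alpha(W)\Leftrightarrow y\in O_\alpha(W)]\}.$$
The family $\mathcal T_\alpha$ consists of the following sets, for all $V,W$ and all $c\in C$:

- (T1) $K\setminus(O_\alpha(V)\cup O_\alpha(W))$;
- (T2) $O_\alpha(W)\setminus\bigcup\{O_\alpha(V'):V'\subseteq V,\ V'\le_\alpha W\}$;
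- (T3) $Z_\alpha(c)\cap C$ and $Z_\alpha(c)\setminus C$.

Write $\le$ for $\le_\iota$, and $U\sim V$ for $U\le V\le U$.

**Theorem 7**

*(a) $U\approx V$ iff $U\sim V$.*

*(b) The complement of $\mathrm{ISO}$ is semirecursive in $E_1$.*

**Interpretation.** Two partial computable players have isomorphic competencies exactly when the two summands of $K$ meet the same tests of level below $\iota$.

We need some observations and two lemmas. Each $\le_\alpha$ is a preorder containing inclusion, and these preorders shrink as $\alpha$ grows. We have $U\le_\alpha W$ iff $U\subseteq O_\alpha(W)$. Consequently $\sim$ is compatible with finite unions. Only $\emptyset$ is $\sim$-equivalent to $\emptyset$. For $\beta\le\alpha$,
$$O_\beta(W)=\bigcup\{O_\alpha(U):U\le_\beta W\},$$
so $Z_\alpha(x)\subseteq Z_\beta(x)$.

The statement that a given test in $\mathcal T_\alpha$ meets $U$ is $\Sigma^1_1$ in $\le_\alpha$. Hence $\le_{\alpha+1}$ is uniformly arithmetical in the hyperjump of $\le_\alpha$. At limits we take intersections. By Fact 2(b) and $\Sigma_1$ recursion, the function $\alpha\mapsto{\le_\alpha}$ on $\iota$ is $\Sigma_1$ over $L_\iota$, uniformly in $i,j$. We may therefore apply Lemma 3 to sets defined arithmetically from $\le_\alpha$, using numerical names for clopen sets and marked points.

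Call $x,y$ *twins* if $y\in Z_\iota(x)$. This is an equivalence relation. Call a marked point *mixed* if it has an unmarked twin. Directly from the definitions:

$(*)$ If $x\in U_n$, $y\in V_n$ and $U_n\sim V_n$ for all $n$, and the diameters of these sets tend to 0, then $x,y$ are twins.

**Lemma 8**

*(a) If $U\le V\cup W$, then $U=U_1\cup U_2$ with $U_1\le V$ and $U_2\le W$.*

*(b) If $W\le V$, then $W\sim V'$ for some $V'\subseteq V$.*

*(c) If $U\le V$, every marked point of $U$ has a marked twin in $V$.*

*(d) Every neighborhood of a mixed point $c$ contains a twin of $c$ other than $c$.*

**Proof.** (a) For $\alpha<\iota$, test (T1) misses $V\cup W$, hence misses $U$. By compactness $U=U_1\cup U_2$ with $U_1\le_\alpha V$ and $U_2\le_\alpha W$. By Lemma 3, one pair $(U_1,U_2)$ works for every $\alpha<\iota$.

(b) For $\alpha<\iota$, test (T2) misses $V$. Indeed, a point of $V\cap O_\alpha(W)$ has a neighborhood $V'\subseteq V$ with $V'\le_\alpha W$. So the test misses $W$. Since $W\subseteq O_\alpha(W)$, finitely many of the sets $O_\alpha(V')$ in (T2) cover $W$. Taking a union gives $V'\subseteq V$ with $V'\le_\alpha W\le_\alpha V'$. Apply Lemma 3.

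(c) Suppose a marked point lies in $O_\alpha(W)$ for all $\alpha<\iota$. Lemma 3, applied to its clopen neighborhoods, shows that it lies in $O_\iota(W)$. Thus marked points $c,d$ are twins whenever $d\in Z_\alpha(c)$ for all $\alpha<\iota$.

Now let $c\in U\cap C$. By (T3), each set $Z_\alpha(c)\cap C\cap V$ with $\alpha<\iota$ is nonempty. Lemma 3 gives a point in all of them.

(d) Let $c\in V$, and let $z$ be an unmarked twin of $c$. Then $z\in O_\iota(V)$. Fix $\alpha<\iota$. The test $Z_{\alpha+1}(c)\setminus C$ contains $z$, so it contains some $z'\in V$. Choose $V'$ with $z'\in V'\subseteq V\setminus\{c\}$. Then $c\in O_{\alpha+1}(V')$, so the test $Z_\alpha(c)\cap C$ meets $V'$.

Thus all the sets $Z_\alpha(c)\cap C\cap(V\setminus\{c\})$ are nonempty. Conclude as in (c). ∎

**Lemma 9** *Suppose $U\sim V$ and $U=U_1\cup\dots\cup U_m$.*

*(a) We can write $V=V_1\cup\dots\cup V_m$ with $U_k\sim V_k$ for every $k$.*

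*(b) If $c\in U$ and $d\in V$ are mixed twins, we can also arrange that $c\in U_k\Leftrightarrow d\in V_k$.*

**Proof.** (a) Repeated use of Lemma 8(a) gives $V=\bigcup_kV'_k$ with $V'_k\le U_k$. Lemma 8(b) gives $V''_k\subseteq V$ with $V''_k\sim U_k$. Take $V_k=V'_k\cup V''_k$.

(b) First, every $x\in U$ has a twin in $V$. To see this, cover $U$ by small sets, transfer the cover to $V$ by (a), and keep a pair whose first member contains $x$. Cover its second member by small sets, transfer back, and again keep a pair whose first member contains $x$. Continuing, we get nested nonempty sets to which $(*)$ applies.

If $x\ne c$, its twin can be chosen different from $d$, by Lemma 8(d). The same holds with the sides exchanged. So every point of $U$, and every point of $V$, occurs on its side in a pair of twins $(x,y)\in U\times V$ with $x=c\Leftrightarrow y=d$.

Next, twins $x,y$ have arbitrarily small neighborhoods $U'\sim V'$. Given neighborhoods $U^0\ni x$ and $V^0\ni y$, we have $x\in O_\iota(V^0)$ and $y\in O_\iota(U^0)$. Choose $x\in U^1\subseteq U^0$ with $U^1\le V^0$, and $y\in V^1\subseteq V^0$ with $V^1\le U^0$. By Lemma 8(b) there are $V^2\subseteq V^0$ and $U^2\subseteq U^0$ with $U^1\sim V^2$ and $U^2\sim V^1$. Put $U'=U^1\cup U^2$ and $V'=V^1\cup V^2$.

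For each pair $(x,y)$ as above, choose such $U'\subseteq U$ and $V'\subseteq V$. Make $U'$ lie inside every $U_k$ that contains $x$. Unless $(x,y)=(c,d)$, also make $c\notin U'$ and $d\notin V'$.

By compactness, finitely many pairs suffice for the $V'$ to cover $V$ and for each $U_k$ to be the union of the $U'$ contained in it. Let $V_k$ be the union of the chosen $V'$ for which $U'\subseteq U_k$. ∎

**Proof of Theorem 7.** (a) Call $S\subseteq K$ *invariant* if every isomorphism between clopen subsets of $\widehat K$ preserves membership in $S\times2^{\mathbb N}$. The sets $K$ and $C$ are invariant. Invariant sets are closed under complements and arbitrary unions. They are closed under interior because $\pi$ is open.

Now $O_\alpha(W)$ is the interior of the complement of the union of those members of $\{K\}\cup\bigcup_{\beta<\alpha}\mathcal T_\beta$ that miss $W$. By induction all tests are invariant. Hence $U\approx V$ implies $U\sim V$.

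Conversely, let $U\sim V$ be nonempty. A *match* is a pair $(A,B)$ of nonempty clopen subsets of $\widehat K$ with $\pi A\sim\pi B$. A match is either *free* or *pinned* at a pair of mixed twins $c\in\pi A$, $d\in\pi B$.

Any finite partition of $A$ into nonempty clopen sets $A_k$ can be transferred to $B$. Indeed, Lemma 9 gives a cover of $\pi B$ by sets $V_k\sim\pi A_k$. Split $B$ into finitely many clopen rectangles $W\times N$, with each $W$ inside or disjoint from each $V_k$. Divide $N$ into nonempty clopen parts, one for each $k$ with $W\subseteq V_k$. This gives a partition of $B$ into sets $B_k$ with $\pi B_k=V_k$.

If $(A,B)$ is pinned at $(c,d)$, we use Lemma 9(b) in this transfer. The new matches with $c\in\pi A_k$ inherit the pin, and the other new matches are free.

List the mixed points, and begin with the free match $(\widehat U,\widehat V)$. At stage $n$, let $c$ be the $n$-th mixed point, omitting the instructions about $c$ if there is none.

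1. Cut the left side of each match into pieces of diameter less than $2^{-n}$. If the match is pinned at $(c',d')$ with $c'\ne c$, make sure that no piece has both $c$ and $c'$ in its projection.
2. Transfer these partitions to the right sides.
3. Pin each resulting free match $(A,B)$ with $c\in\pi A$ at some pair $(c,d)$, using Lemma 8(c). The marked twin $d$ is mixed because $c$ is.
4. Repeat steps 1–3 with the sides exchanged.

The matched partitions define a homeomorphism $h:\widehat U\to\widehat V$. Suppose $h(x,\xi)=(y,\eta)$ and $x$ is marked. By $(*)$, $x$ and $y$ are twins. If $x$ is not mixed, $y$ is therefore marked. If $x$ is mixed, then from some stage on the match containing $(x,\xi)$ is pinned at a fixed pair $(x,d)$. So $y=d$, which is marked. The same argument applies to $h^{-1}$, and $U\approx V$.

(b) Let $U,V$ be the two summands of $K$. By (a) and Lemma 5, $(i,j)\notin\mathrm{ISO}$ iff $U\le_\alpha V\le_\alpha U$ fails for some $\alpha<\iota$. This is $\Sigma_1$ over $L_\iota$, so Fact 2(a) applies. ∎

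## 4 Coordinators built from graphs

We begin with two general properties of marked spaces.

**Lemma 10**

*(a) If $X\preceq Y$, then $X\oplus Y\approx Y$. Hence $X\preceq Y\preceq X$ implies $X\approx Y$.*

*(b) Let $f:X\to Z$ and $g:Y\to Z$ be continuous surjections onto a compact metrizable space, and let $J$ be a set of isolated points of $Z$. Suppose that $f^{-1}(z)\approx g^{-1}(z)$ for $z\in J$. Suppose that for $z\notin J$ the two fibers are single points, both marked or both unmarked. Then $X\approx Y$.*

**Proof.** (a) Write $\widehat Y\cong\widehat X\oplus X'$, and use $\widehat X\oplus\widehat X\cong\widehat X$.

(b) List $J$ as $z_1,z_2,\dots$. Over $z_k$ choose an isomorphism $f^{-1}(z_k)\times2^{\mathbb N}\to g^{-1}(z_k)\times2^{\mathbb N}$ that fixes the first $k$ bits of the second coordinate. To obtain one, apply any isomorphism to the first coordinate and the remaining bits. Elsewhere send $(x,\xi)$ to $(g^{-1}f(x),\xi)$. The result is a mark-preserving bijection $h$, continuous at the points over $J$.

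Let $(x_n,\xi_n)\to(x,\xi)$ with $f(x)\notin J$, and write $h(x_n,\xi_n)=(y_n,\eta_n)$. Since $g(y_n)\to f(x)$, compactness gives $y_n\to g^{-1}f(x)$. Each $z_k$ equals $f(x_n)$ only finitely often, so $\eta_n\to\xi$. Thus $h$ is continuous, and hence an isomorphism. ∎

From now on, a *graph* is a directed graph whose nodes are numbers and whose edges are computably enumerable. Loops are allowed. A node $w$ is *below* $u$ if a path of positive length leads from $u$ to $w$. It is *reachable* from $u$ if $w=u$ or $w$ is below $u$.

**Definition 11** Code pairs $(w,t)$ by positive integers $k$, and say that $k$ *names* $\nu(k)=w$. Let $I(u)$ be the set of codes of the pairs $(w,t)$ such that $t$ steps of the enumeration show $w$ to be below $u$. Thus $I(u)$ is decidable and names each node below $u$ infinitely often.

A *$u$-word* is a string $0^{k_1}1\cdots0^{k_m}1$ with $k_1\in I(u)$ and $k_{l+1}\in I(\nu(k_l))$ for $1\le l<m$. It *ends at* $\nu(k_m)$. The empty string is also a $u$-word, and it ends at $u$. A string is *$u$-legal* if it is a $u$-word followed by zero or more 0s.

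Let $K_u$ be the space of sequences all of whose prefixes are $u$-legal. Its marked set is $C_u=\{\sigma0^\infty:\sigma\text{ a }u\text{-word}\}$. We write $u\approx v$ and $u\preceq v$ for $K_u\approx K_v$ and $K_u\preceq K_v$. Two coordinators are attached to $u$.

- $P_u$ outputs 0 on $u$-legal strings and is undefined on all others.
- $PM_u$ plays 0 until its opponent's string is $\sigma1$, with $\sigma$ a minimal string that is not $u$-legal. If this happens, it plays one random bit and repeats that bit forever.

**Proposition 12** *The following are equivalent:*

*(i) $u\approx v$;*

*(ii) $P_u$ and $P_v$ have isomorphic competencies;*

*(iii) $PM_u$ and $PM_v$ have isomorphic competencies.*

**Proof.** Identify $\mathcal P$ with $2^{\mathbb N}\times2^{\mathbb N}$ as in Lemma 5, so that the first coordinate of $F$ is $(F(0^n))_n$. Then $\mathrm{TSCOPE}(P_u)=C_u\times2^{\mathbb N}$, whose closure is $\widehat K_u$. So (ii) implies (i).

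The complement of $\widehat K_u$ is the disjoint union of the *blocks* $[\sigma d]\times2^{\mathbb N}$, where $\sigma$ is a minimal illegal string and $d\in\{0,1\}$ is the *type* of the block. No legal string contains $11$. Hence blocks of both types accumulate at every point of $\widehat K_u$.

On $\widehat K_u$ and on blocks of type 0, the competence function of $PM_u$ is the indicator of the condition "$F(0^n)=0$ for almost all $n$". On the block $[\sigma1]\times2^{\mathbb N}$, it is the average of this indicator and that of "$F(0^{|\sigma|+1}1^n)=1$ for almost all $n$". So $\widehat K_u$ is the boundary of the closure of the set where the function equals $1/2$. On $\widehat K_u$ the function indicates the marks. Hence (iii) implies (i).

Now let $h:\widehat K_u\to\widehat K_v$ be an isomorphism, and fix a type $d$. Split each block of that type for $u$ into finitely many *cells*, each given by fixing finitely many values of $F$. Do this so that the diameters of the cells tend to 0. Their distances from $\widehat K_u$ also tend to 0, and every neighborhood of a point of $\widehat K_u$ contains infinitely many of them. Do the same for $v$.

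Any two cells of type $d$ are homeomorphic by a renaming of their free coordinates that preserves the competence functions. This is because those functions depend only on the tails along one path (for $d=0$) or two paths (for $d=1$), and infinitely many other coordinates are free.

Pair the cells back and forth. At an even step $n$, take the first unused cell $A$ for $u$ and a point $a\in\widehat K_u$ nearest to it. Pair $A$ with an unused cell for $v$ lying within $2^{-n}$ of $h(a)$. At odd steps exchange the sides and use $h^{-1}$. The $n$-th pair then lies within $\varepsilon_n$ of points $a_n$ and $h(a_n)$ respectively, where $\varepsilon_n\to0$.

Doing this for both types extends $h$ to a continuous bijection of $\mathcal P$. It witnesses both (ii) and (iii). ∎

To prove non-isomorphism in a strong form, we also use a weaker comparison. Write $u\sqsubseteq v$ if the space $C_u\times2^{\mathbb N}$ is homeomorphic to a clopen subset of the space $C_v\times2^{\mathbb N}$. Write $u\equiv v$ if $u\sqsubseteq v\sqsubseteq u$. Then $\preceq$ implies $\sqsubseteq$, and $\approx$ implies $\equiv$. If $u\not\equiv v$, the spaces $\mathrm{TSCOPE}(P_u)$ and $\mathrm{TSCOPE}(P_v)$ are not homeomorphic.

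**Lemma 13**

*(a) If $w$ is reachable from $u$, then $w\preceq u$.*

*(b) If $u\preceq v$, then $u\approx w$ for some $w$ reachable from $v$. The same holds with $\sqsubseteq$ and $\equiv$.*

*(c) If $u$ has a loop and $u\sqsubseteq v$, then $u\equiv w$ for some $w$ below $v$.*

*(d) If $v$ is below $u$, and $w\preceq v$ for every $w$ below $u$, then $u\approx v$.*

*(e) Let $\rho$ be a function defined on some set of nodes. Suppose that whenever $\rho(u)=\rho(v)$ and $u'$ is below $u$, some $v'$ below $v$ satisfies $u'\preceq v'$ or $\rho(u')=\rho(v')$. Then $\rho(u)=\rho(v)$ implies $u\approx v$.*

Equations in (e) include the assertion that both sides are defined. A special case of (e) will be used without comment: if the out-neighbors of $u$ and of $v$ represent the same $\approx$-classes, then $u\approx v$.

**Proof.** The space $K_u$ consists of the point $0^\infty$ and the clopen pieces $0^k1\cdot K_{\nu(k)}$ for $k\in I(u)$. If there are any pieces, they converge to that point. This proves (a).

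Every node below $u$ is named infinitely often, so removing finitely many pieces leaves a copy of $K_u$. Consequently, if $\sigma$ ends at $w$, every point $(\sigma0^\infty,\xi)$ of $\widehat K_u$ has a neighborhood basis of clopen copies of $\widehat K_w$. We say that such a point *ends at* $w$.

(b) Suppose an isomorphism onto a clopen set sends a point ending at $u$ to a point ending at $w$. Comparing their neighborhood bases gives $u\preceq w\preceq u$, so $u\approx w$ by Lemma 10(a). Apply this to $(0^\infty,0^\infty)$, whose image is marked. For $\sqsubseteq$, use the traces of the same neighborhoods on the marked sets.

(c) Let $k\in I(u)$ name $u$. The points $((0^k1)^m0^\infty,0^\infty)$, for $m\in\mathbb N$, all end at $u$. They form an infinite closed discrete subset of $C_u\times2^{\mathbb N}$. Their images under a homeomorphism onto a clopen subset of $C_v\times2^{\mathbb N}$ cannot all lie in the compact set $\{0^\infty\}\times2^{\mathbb N}$. So one image ends at a node $w$ below $v$. As in (b), $u\equiv w$.

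(d) Partition $I(u)$ into infinitely many groups of size at most two, each containing a name of $v$. Map $K_u$ onto $\mathbb N\cup\{\infty\}$ by sending the pieces of the $n$-th group to $n$ and $0^\infty$ to $\infty$. By Lemma 10(a), the fiber over each $n$ is $\approx K_v$.

Next put $N_n=(K_v\cap[0^n])\times[0^n]$. Map $\widehat K_v$ onto $\mathbb N\cup\{\infty\}$ by sending $N_n\setminus N_{n+1}$ to $n$ and $(0^\infty,0^\infty)$ to $\infty$. The fiber over $n$ is clopen in $\widehat K_v$ and contains the copy $(K_v\cap[0^n])\times[0^n1]$ of $\widehat K_v$. So it too is $\approx K_v$. Lemma 10(b) gives $K_u\approx\widehat K_v\approx K_v$.

(e) Call $u',v'$ *partners* if $u'\approx v'$ or $\rho(u')=\rho(v')$. If $\rho(u)=\rho(v)$, then by the hypothesis and (b), each node below either one has a partner below the other. All these nodes are named infinitely often. Hence some bijection $I(u)\to I(v)$ pairs names of partners.

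Pair the empty $u$-word with the empty $v$-word. If two paired words end at nodes $u'\approx v'$, stop there. Otherwise $\rho(u')=\rho(v')$, and we pair their one-step extensions by a bijection as above.

For each stopped word $\sigma$, collapse $K_u\cap[\sigma]$ to the point $\sigma0^\infty$. This retracts $K_u$ onto a closed subset in which the collapsed points are isolated. Do the same in $K_v$. The cylinders of the paired words, with their complements, generate the topologies of the two retracts. So the pairing induces a mark-preserving homeomorphism between them, and Lemma 10(b) applies. ∎

We shall need infinitely many nodes that can be recognized topologically. Introduce nodes $p_n,q_n,\ell_n$ for $n\in\mathbb N$, with exactly the following outgoing edges:

- each $q_n$ and each $\ell_n$ has a loop;
- both $p_{n+1}$ and $q_{n+1}$ have edges to both $p_n$ and $q_n$;
- $\ell_n$ has an edge to $p_n$.

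The $\ell_n$ are called *labels*. A graph is *labelled* if it contains this ladder and some label is reachable from each of its other nodes. Let $\Lambda(u)$ be the set of labels reachable from $u$. We write $\langle u_1,\dots,u_k\rangle$ for a new node whose out-neighbors are exactly $u_1,\dots,u_k$.

**Lemma 14** *In a labelled graph:*

*(a) If $\ell_n\sqsubseteq\ell_m$, then $n=m$.*

*(b) If $u\sqsubseteq v$, then $\Lambda(u)\subseteq\Lambda(v)$.*

*(c) Let $k\ge2$, and let $\Lambda_1,\dots,\Lambda_k$ be pairwise disjoint. Suppose $\Lambda(u_i)$ and $\Lambda(v_i)$ are nonempty subsets of $\Lambda_i$ for each $i$. If $\langle u_1,\dots,u_k\rangle\equiv\langle v_1,\dots,v_k\rangle$, then $u_i\equiv v_i$ for each $i$.*

**Proof.** (a) Say that $p_n$ and $q_n$ have level $n$. We show by induction that they are $\sqsubseteq$-incomparable and that neither is $\sqsubseteq$ a node of lower level.

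The second claim is vacuous for $n=0$. For $n>0$, both $p_{n-1}$ and $q_{n-1}$ are below each node of level $n$, while every node of lower level is reachable from one of them. So a failure would make $p_{n-1}$ and $q_{n-1}$ comparable. Given the second claim, Lemma 13(c) yields $q_n\not\sqsubseteq p_n$. Lemma 13(b) then yields $p_n\not\sqsubseteq q_n$.

Since $p_n\sqsubseteq\ell_n$, Lemma 13(c) also gives $\ell_n\not\sqsubseteq p_n$. Moreover $q_n\not\sqsubseteq\ell_n$. Otherwise Lemma 13(b) gives $q_n\equiv\ell_n$ or $q_n\sqsubseteq p_n$, and either makes $p_n,q_n$ comparable.

Let $m>n$. As $q_n$ is below $\ell_m$, we have $\ell_m\not\sqsubseteq\ell_n$. If $\ell_n\sqsubseteq\ell_m$, then $\ell_n\equiv w$ for some $w$ reachable from $\ell_m$. The node $q_n$ is not reachable from $w$, so $w$ is reachable from $p_n$. This contradicts $\ell_n\not\sqsubseteq p_n$.

(b) If $\ell_n\in\Lambda(u)$, then $\ell_n\equiv w$ for some $w$ reachable from $v$. By (a), $w$ is no $p_j$ or $q_j$, since these are below almost all labels. So some $\ell_m$ is reachable from $w$. Then $\ell_m\sqsubseteq\ell_n$, whence $m=n$.

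(c) We have $u_i\equiv w$ for some $w$ reachable from $\langle v_1,\dots,v_k\rangle$. By (b), $\Lambda(w)$ is a nonempty subset of $\Lambda_i$. So $w$ is reachable from $v_i$, and $u_i\sqsubseteq v_i$. The converse is symmetric. ∎

## 5 The lower bound for partial players and for one random bit

**Theorem 15** *Let $S$ be semirecursive in $E_1$. From $n$ one can compute indices for two partial computable players $P,Q$ and two total computable probabilistic players $PM,PM'$ with the following properties.*

*(a) $P$ and $Q$ are restrictions of the constant 0 player to decidable sets. Each of $PM$ and $PM'$ uses at most one random bit in any play.*

*(b) If $n\notin S$, then $P,Q$ have isomorphic competencies, and so do $PM,PM'$.*

*(c) If $n\in S$, then neither pair has isomorphic competencies. In fact, the spaces $\mathrm{TSCOPE}(P)$ and $\mathrm{TSCOPE}(Q)$ are not homeomorphic.*

**Interpretation.** Total coordinators with no random bits have only one competence up to isomorphism [3]. With one random bit, comparing competence functions is at least as hard as deciding whether a computation in $E_1$ halts.

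The proof simulates computations by graphs. We first put computations in a convenient form.

**Definition 16** A *circuit* is a countable rooted tree, possibly with infinite branches, whose vertices are *gates* of three kinds. Some gates receive a value in $\{0,1\}$, by transfinite induction under these rules.

- A *constant gate* has no children and has a prescribed value.
- A *conditional gate* has children $t,g_0,g_1$. If $t$ has value $j$ and $g_j$ has value $v$, the gate gets value $v$. The child $g_{1-j}$ need not have a value.
- A *path gate* has a child $g_s$ for each nonempty finite sequence $s$ of numbers. It gets a value once all its children have values. That value is 1 if some $\gamma\in\mathbb N^{\mathbb N}$ makes $g_{\gamma\upharpoonright m}$ have value 1 for all $m\ge1$, and 0 otherwise.

The value of a circuit is the value of its root, if there is one.

**Lemma 17** *If $\psi$ is $\{0,1\}$-valued and partial recursive in $E_1$, there is a uniformly computable sequence of circuits whose $n$-th member has value $\psi(n)$ whenever $\psi(n)$ is defined.*

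**Proof.** A computation is specified by an index and a tuple of arguments. Under each of Kleene's schemes, its result is obtained in one of three ways: outright, by finitely many successive calls to subcomputations, or by applying $E_1$ to the results of a computable sequence $(w_s)$ of subcomputations.

For each computation $w$ and number $y$ we describe a circuit $B(w,y)$. When $w$ converges, its value is to be 1 if the result is $y$, and 0 otherwise.

A call to $w'$ is represented by an infinite chain of conditionals: if $B(w',0)$, continue with result 0; otherwise, if $B(w',1)$, continue with result 1; and so on. An application of $E_1$ is represented by a conditional whose test is a path gate with children $g_{k\cdot s}=B(w_s,0)$. That test has value 1 exactly when $E_1$ returns 0. Once the result is determined, a constant gate records whether it equals $y$.

Every reference to another circuit occurs beneath a gate already specified, so these trees are uniformly computable. Correctness follows by induction on convergent computations. Take $B(w,1)$, where $w$ computes $\psi(n)$. ∎

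**Proposition 18** *From a computable circuit one can effectively construct a labelled graph with nodes $x_g,z_g^0,z_g^1$ for every gate $g$, such that whenever $g$ has value $v$,*
$$x_g\approx z_g^v\qquad\text{and}\qquad z_g^0\not\equiv z_g^1.$$

**Proof.** Give each gate its own infinite supply of labels. The nodes created for $g$ will have edges only to each other, to labels of $g$, and to the three distinguished nodes of each child of $g$. Each will reach a label of $g$.

The graph is therefore labelled, and the nodes of $g$ reach only labels belonging to the subtree at $g$. The construction is local and does not refer to values. We verify the assertion by induction on the stage at which $g$ receives its value.

*Constant gates.* Let $z_g^0,z_g^1$ be two distinct labels of $g$. Let $x_g=z_g^v$, where $v$ is the prescribed value. Lemma 14(a) applies.

*Conditional gates.* Take distinct labels $\lambda,\mu$ of $g$. Each of $x_g,z_g^0,z_g^1$ has an edge to $\mu$ and to the six *masking nodes*
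$$\langle\lambda,x_t,u\rangle,\qquad u\in\{x_{g_i},z_{g_i}^0,z_{g_i}^1:i=0,1\}.$$
In addition, for $i,b\in\{0,1\}$ there are edges
$$x_g\to\langle\lambda,z_t^{1-i},x_{g_i}\rangle,\qquad z_g^b\to\langle\lambda,z_t^{1-i},z_{g_i}^b\rangle.$$

Suppose $t$ has value $j$ and $g_j$ has value $v$. Since $x_t\approx z_t^j$, each additional node with $i=1-j$ is $\approx$ to a masking node. For $i=j$, the additional nodes of $x_g$ and $z_g^v$ are $\approx$ to each other. Hence $x_g\approx z_g^v$.

Suppose $z_g^0\equiv z_g^1$. By Lemma 13(b), $\langle\lambda,z_t^{1-j},z_{g_j}^0\rangle\equiv w$ for some $w$ reachable from $z_g^1$. By Lemma 14(b), $\Lambda(w)$ properly contains $\{\lambda\}$ and omits $\mu$. So $w$ is one of the triples to which $z_g^1$ has an edge.

Apply Lemma 14(c) to three sets of labels: $\{\lambda\}$, those of the subtree at $t$, and those of the subtrees at $g_0,g_1$. The middle entry of $w$ is $\equiv z_t^{1-j}$, so by induction it is neither $x_t$ nor $z_t^j$. Thus $w=\langle\lambda,z_t^{1-j},z_{g_j}^1\rangle$. Comparing last entries gives $z_{g_j}^0\equiv z_{g_j}^1$, a contradiction.

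*Path gates.* The idea is to lay out the full tree of finite sequences. Lemma 13(d) will collapse the part on which the children have value 1 if that part is well-founded. An infinite branch through it will act as a loop.

Abbreviate the distinguished nodes of $g_s$ to $x_s,z_s^0,z_s^1$. Take distinct labels $\mu$ and $\lambda_s$ of $g$, one $\lambda_s$ for each child. Below, $H$ and $E$ range over finite sets of nonempty sequences, and $H_s$ is the set of nonempty initial segments of $s$, including $s$ itself if it is nonempty. Create the following nodes.

- For nonempty $s$: $a_s=\langle\lambda_s,z_s^1\rangle$, $o_s=\langle\lambda_s,z_s^0\rangle$ and $y_s=\langle\lambda_s,x_s\rangle$.
- A node $r$, with edges to $\mu$ and to every $o_s$.
- Nodes $b(H,E)$, with edges to $r$, to $y_s$ for $s\in H\setminus E$, to $a_s$ for $s\notin H\cup E$, and to $b(H,E')$ for every nonempty finite $E'\supseteq E$.
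- For every finite sequence $s$, a node $n_s$ with edges to $b(H_s,\emptyset)$ and to $n_{s\cdot k}$ for all $k$.

Put $x_g=n_\emptyset$ and $z_g^0=b(\emptyset,\emptyset)$. Let $z_g^1$ be a new node with a loop and an edge to $z_g^0$.

Suppose each $g_s$ has a value $v(s)$. By induction, $y_s\approx a_s$ if $v(s)=1$, and $y_s\approx o_s\preceq r$ if $v(s)=0$. Let $T$ be the tree of all $s$ such that $v(t)=1$ for every $t\in H_s$. The gate has value 1 iff $T$ has an infinite branch. We prove four claims.

(i) *Every $b(H,E)$, and every $n_s$ with $s\notin T$, is $\preceq z_g^0$. For $s\in T$ we have $b(H_s,\emptyset)\approx z_g^0$.*

Define the *deficit* of $b(H,E)$ to be $E\cup\{s\in H:v(s)=0\}$. For $s\notin T$, give $n_s$ the deficit of $b(H_s,\emptyset)$, which is nonempty. A node $u$ of deficit $D$ has these two properties:

- Every node below $u$ either has a nonempty deficit containing $D$, or is $\preceq r$, or is $\preceq a_s$ for some $s\notin D$.
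- Below $u$ there are nodes of every nonempty finite deficit containing $D$, the node $r$, and, for each $s\notin D$, a node $\approx a_s$.

For $u=b(H,E)$, both properties are read off from its edges. A deficit $D'\supseteq D$ is realized by $b(H,D')$. For $u=n_s$, they follow from the properties of the nodes $b(H_t,\emptyset)$ with $t$ extending $s$, since deficits only grow along extensions.

By Lemma 13(e), nodes with the same deficit are $\approx$. Each finite $D$ is the deficit of $b(\emptyset,D)$, which is reachable from $z_g^0$. For $s\in T$, the deficit of $b(H_s,\emptyset)$ is empty. This proves (i).

In particular, every node below any $n_s$ is either $\preceq z_g^0$ or of the form $n_t$ with $t\in T$ properly extending $s$.

(ii) *If $s\in T$ lies on no infinite branch of $T$, then $n_s\approx z_g^0$.*

Use induction on the rank of $s$ in $T$. By (i) and the induction hypothesis, every node below $n_s$ is $\preceq z_g^0$. One of them, $b(H_s,\emptyset)$, is $\approx z_g^0$. Apply Lemma 13(d).

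(iii) *If $s$ lies on an infinite branch of $T$, then $n_s\approx z_g^1$.*

Let $N$ consist of $z_g^1$ and all such $n_s$. Below each member of $N$ there is a member of $N$, and also a node $\approx z_g^0$. By (i) and (ii), every node below a member of $N$ is in $N$ or is $\preceq z_g^0$. Apply Lemma 13(e) to a constant function on $N$.

(iv) *$z_g^0\not\equiv z_g^1$.*

Otherwise Lemma 13(c) gives $z_g^1\equiv w$ for some $w$ below $z_g^0$. Every node below $z_g^0$ is reachable from $b(\emptyset,\{s\})$ for some $s$. Fix such an $s$ for $w$. Then
$$a_s\sqsubseteq z_g^1\sqsubseteq b(\emptyset,\{s\}),$$
so $a_s\equiv w'$ for some $w'$ reachable from $b(\emptyset,\{s\})$.

The set $\Lambda(w')$ properly contains $\{\lambda_s\}$ and omits $\mu$. The only such node reachable from $b(\emptyset,\{s\})$ is $o_s$. Lemma 14(c) now gives $z_s^1\equiv z_s^0$, contrary to the induction hypothesis.

Claims (ii) and (iii) at $s=\emptyset$, together with (iv), complete the proof. ∎

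Proposition 18 says nothing about divergent computations. We handle them by combining it with the upper bound of Section 3.

**Proof of Theorem 15.** Let $(\varphi_e)$ be a standard numbering of the ordinary partial computable functions. By Theorem 7(b) and Fact 2(a), the following relation in $(n,e,k)$ is semirecursive in $E_1$:
$$(k=1\text{ and }n\in S)\quad\text{or}\quad(k=0,\ \varphi_e(n)\text{ is defined, and }\varphi_e(n)\notin\mathrm{ISO}).$$
Let $\psi(n,e)$ select a value of $k$, as in Fact 2(c).

Apply Lemma 17 to $\psi$, and then apply Proposition 18 to the circuit for $(n,e)$. Let $x,z^0,z^1$ be the nodes of its root. We can compute a code $f(n,e)$ for a pair of indices of $P_x$ and $P_{z^0}$. The function $f$ is total. By the ordinary recursion theorem, fix $e$ with $\varphi_e(n)=f(n,e)$ for all $n$.

For this $e$ and a given $n$, take
$$P=P_x,\quad Q=P_{z^0},\quad PM=PM_x,\quad PM'=PM_{z^0}.$$
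Part (a) holds by Definition 11.

The case $\psi(n,e)=0$ is impossible. It would give $x\approx z^0$, hence $\varphi_e(n)\in\mathrm{ISO}$ by Proposition 12, contrary to the choice of $\psi$.

Suppose $n\notin S$. If $\varphi_e(n)\notin\mathrm{ISO}$, then $\psi(n,e)$ would be defined and equal to 0. So $\varphi_e(n)\in\mathrm{ISO}$, and Proposition 12 gives (b).

Suppose $n\in S$. Then $\psi(n,e)$ is defined, so it equals 1. Thus $x\approx z^1$ and $z^1\not\equiv z^0$, whence $x\not\equiv z^0$. With Proposition 12, this gives (c). ∎

Theorems 7(b) and 15 together give the main result announced in Section 1.

**Corollary 19** *The complement of $\mathrm{ISO}$ is many-one complete for the sets semirecursive in $E_1$. Equivalently, $\mathrm{ISO}$ is many-one complete for the subsets of $\mathbb N$ that are $\Pi_1$ over $L_\iota$.*

By Fact 2(d), $\mathrm{ISO}\notin L_\iota$. It follows that $\iota$ cannot be replaced in Theorem 7(a) by any single smaller ordinal $\alpha$. Indeed, the family of the relations $\le_\alpha$ for all pairs $(i,j)$ belongs to $L_\iota$.

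For total computable deterministic players, the isomorphisms of [3] are computable. Our last result shows how far this fails for the other players. We code a homeomorphism of $\mathcal P$ by the permutation it induces on the clopen sets.

**Corollary 20** *There are two partial computable players with decidable domains whose competencies are isomorphic, but not by any isomorphism recursive in $E_1$. The same is true of the competence functions of two total computable players that each use at most one random bit.*

**Proof.** Apply Theorem 15 to a set $S$ as in Fact 2(d), and consider either of the two resulting sequences of pairs. The statement that $h$ codes an isomorphism for the $n$-th pair is $\Pi^1_1$ in $h$ and $n$. It is therefore decided uniformly by the hyperjump of $h$.

If every isomorphic pair in the sequence had an isomorphism in $L_\iota$, Fact 2(b) would make the complement of $S$ a $\Sigma_1$ set over $L_\iota$. By Fact 2(a), this contradicts the choice of $S$. ∎
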